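\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\GM}{\mathcal{G}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Optimal Doubly Stochastic Gradient Complexity\\ for Sparse and Heterogeneous Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly stochastic algorithms minimize a finite sum through partial gradients, each involving one sample and one block of coordinates. Their overall guarantees, including that of the accelerated method ADSG, have been no better than those of methods that sample data alone. We determine how far they can be improved. Let every sample have its own smoothness constant on every block, with any sparsity pattern. We define a number $\CM$ from these constants by one scalar equation per sample, and give an algorithm whose leading cost is $\OM(\CM(n\mu)^{-1/2}\log(1/\epsilon))$ partial gradients. If one block has the largest constant in every sample, as an intercept does, we prove that in the ill-conditioned regime no randomized algorithm does better by more than an absolute constant. On sparse problems the optimum can be polynomially smaller than the cost of every method that only reads whole samples and of every method that only reads whole blocks. The condition on the intercept cannot be dropped: adding one can raise the complexity polynomially.
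\end{abstract}

\section{Introduction}
We study the number of partial gradients needed to solve
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}F^P(x)=\frac1n\sum_{i=1}^n f_i(x)+P(x),
\end{equation}
where the $f_i$ are smooth and convex, $x$ is divided into $B$ blocks, and $P$ is block separable and $\mu$-strongly convex. A partial gradient $\nabla_lf_i(x)$ is one block of the gradient of one component. In large learning problems a sample touches few blocks, and some blocks are touched far more often than others. We therefore let $f_i$ have its own smoothness constant $L_{il}$ on block $l$, besides its overall constant $L_i$, and we write $\Lambda_l=\sum_iL_{il}$.

One family of methods randomizes over \emph{samples}. Katyusha \cite{katyusha} matches the lower bound of \citet{ws} for equal constants. The methods of \cite{jst,wz} handle unequal constants, with a cost governed by $\sum_i\sqrt{L_i}$. All of them evaluate every block of a sample once it is drawn.

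A second family randomizes over \emph{blocks}. Its accelerated members include APPROX \cite{approx} and APCG \cite{apcg}, and with non-uniform sampling the number of steps is governed by $\sum_l\sqrt{\Lambda_l}$ \cite{nuacdm,ns}. These methods evaluate every sample that touches a block once it is drawn.

\begin{table}[t]
\small\centering
\caption{Partial gradients needed for an ill-conditioned problem, in units of $(n\mu)^{-1/2}\log(1/\epsilon)$. Sums run over the pairs with $L_{il}>0$. Earlier methods are not charged for other pairs, and the non-uniform ones are credited with sampling exactly in proportion to $\sqrt{L_i}$ or $\sqrt{\Lambda_l}$. The numbers $C_i$ are defined in (\ref{eq:C}).}
\label{tab}
\begin{tabular}{|c|c|}
\hline
Method & Cost\\ \hline
ADSG \cite{adsg}, Katyusha with uniform sampling \cite{katyusha} & $\OM(\sum_{i,l}\max_j\sqrt{L_j})$\\ \hline
Non-uniform variance reduction \cite{jst,wz} & $\OM(\sum_{i,l}\sqrt{L_i})$\\ \hline
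Non-uniform coordinate descent \cite{nuacdm,ns} & $\OM(\sum_{i,l}\sqrt{\Lambda_l})$\\ \hline
\textbf{Theorem \ref{thm:upper}} & $\OM(\CM)$, \ $\CM=\sum_{i,l}\min\{\sqrt{L_i},\sqrt{\Lambda_l},(C_iL_{il})^{1/3}\}$\\ \hline
\textbf{Theorem \ref{thm:lower}} (any algorithm, with an intercept) & $\Omega(\CM)$\\ \hline
\end{tabular}
\end{table}

Doubly stochastic methods such as MRBCD \cite{mrbcd} and S2CD \cite{s2cd} draw both a sample and a block. Shen, Qian, Mu and Zhang \cite{adsg} accelerate this scheme with their algorithm ADSG. Its iterations are cheap, but its total of $\OM(B(n+\sqrt{nL/\mu})\log(1/\epsilon))$ partial gradients, where $L=\max_iL_i$, is the same as Katyusha's. This leaves open whether the second source of randomness can lower the total, and by how much.

We answer both questions; see Table \ref{tab}. Our contributions are the following.
\begin{enumerate}
\item We give a \emph{Multi-rate Doubly Stochastic Gradient} method (MDSG), which evaluates each pair $(i,l)$ at its own frequency. It attains the cost $\CM$ for all values of the constants.
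\item We prove a matching lower bound, including the factor $\log(1/\epsilon)$, for every array of constants that has an intercept block. It holds for arbitrary randomized algorithms, with no span assumption. Both bounds extend to general convex problems.
\item We construct a sparse class on which MDSG is polynomially faster than all methods of either single family, and a class in which adding an intercept raises the complexity polynomially.
\end{enumerate}

\section{Preliminary}
\subsection{Notation \& Assumptions}
Write $[x]_l$ for block $l$ of $x$. A function $f$ is $M$-smooth on a set $G$ of blocks if $f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac M2\|h\|^2$ for all $x$ and all $h$ supported on $G$. If $f$ is also convex, then
\begin{equation}\label{eq:coco}
f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\frac1{2M}\|\nabla_Gf(x)-\nabla_Gf(y)\|^2\qquad\text{for all }x,y.
\end{equation}
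Indeed, the left side is a nonnegative function of $x$, and a gradient step on $G$ lowers it by at least the right side.

\begin{definition}
A \emph{profile} consists of numbers $L_{il}\ge0$ and $L_i\ge\max_lL_{il}>0$. Put $S_i=\{l:L_{il}>0\}$, $N=\sum_i|S_i|$ and $\Lambda_l=\sum_iL_{il}$. Problem (\ref{eq:problem}) has this profile if each $f_i$ is convex and $L_i$-smooth, depends only on the blocks in $S_i$, and is $L_{il}$-smooth on block $l$.
\end{definition}
\begin{definition}
A profile \emph{has an intercept} if $L_{i1}\ge L_{il}$ for all $i$ and $l$.
\end{definition}

The regularizer $P(x)=\sum_lP_l([x]_l)$ is closed and known to the algorithm, as are $\mu$ and the profile. A \emph{call} names a point $x$ and a nonempty set $Q$ of pairs. It returns $f_i(x)$ and $\nabla_lf_i(x)$ for $(i,l)\in Q$, and it \emph{costs} $|Q|$. This is the count of evaluated partial gradients reported in the experiments of \cite{adsg}. The \emph{error} of $x$ is $F^P(x)-F^P(x_*)$, where $x_*$ is a minimizer, and $\epsilon_0$ bounds the error of the starting point $x_0$. In proofs we use
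\[
H=nF^P=\sum_if_i+\sum_l\Psi_l,\qquad \Psi_l=nP_l,\qquad \nu=n\mu .
\]

\subsection{The Complexity of a Profile}
Let $C_i$ be the positive solution of
\begin{equation}\label{eq:C}
C_i=\sum_{l\in S_i}\rho_{il},\qquad \rho_{il}=\min\big\{\sqrt{L_i},\ \sqrt{\Lambda_l},\ (C_iL_{il})^{1/3}\big\},
\end{equation}
and let $\CM=\sum_iC_i$. The solution exists and is unique, since the sum divided by $C_i$ decreases continuously and strictly from $\infty$ to $0$.

\begin{proposition}\label{prop:closed}
We have $\rho_{il}\ge\sqrt{L_{il}}$ and $V_i\le C_i\le\frac32V_i$, where
\[
V_i=\min_{J\subseteq S_i}\Big\{\sum_{l\in S_i\setminus J}\sqrt{\min\{L_i,\Lambda_l\}}+\Big(\sum_{l\in J}L_{il}^{1/3}\Big)^{3/2}\Big\}.
\]
\end{proposition}
\begin{proof}
The first two terms in $\rho_{il}$ are at least $\sqrt{L_{il}}$. If the third is the smallest, then $\rho_{il}^3=C_iL_{il}\ge\rho_{il}L_{il}$. For a set $J$, call the two terms in the braces $A$ and $W$. Then $C_i\le A+C_i^{1/3}W^{2/3}\le A+C_i/3+2W/3$, which gives the upper bound. The first inequality is an equality when $J$ is the set where the third term is the smallest. For that set $C_i\ge W$, and hence $C_i\ge A+W$.
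\end{proof}

\subsection{Momentum and Snapshots}
ADSG combines the negative momentum of Katyusha with an upper model of the regularizer from \cite{approx,apcg}. We use both ideas. We also use random snapshot times \cite{loopless} and a separate query point for each component \cite{lanzhou}. The constants $L_{il}$ appear in \cite{approx,s2cd}. For saddle problems without a finite sum, \citet{multiblock} obtain a separate count for each block, dividing a common budget among cached partial gradients; our weights $w_G$ play a similar part. The task here is to let samples and blocks both run at unrelated frequencies.

\subsection{Lower Bound Techniques}
Lower bounds with unequal constants are known for one block \cite{wz} and, for span methods, for one component \cite{a2bcd}. The block bounds of \cite{a2bcd,ligrigas} stack independent copies of a chain in the style of Nesterov \cite{nesterov}. One chain for each pair gives only $\sum_{i,l}\sqrt{L_{il}}$, which can be polynomially smaller than $\CM$. We replace chains by branching networks. To handle arbitrary algorithms we adapt the random rotation argument of \citet{chewi}, also used in \cite{dem,shamir}, to rotations within blocks.

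\subsection{Empirical Risk Minimization}
If $f_i(x)=\phi_i(a_i^\top x)$ with $\phi_i$ convex and $1$-smooth, we may take $L_{il}=\|[a_i]_l\|^2$ and $L_i=\|a_i\|^2$. The profile has an intercept when block $1$ contains a constant feature at least as large as the norms of the other blocks. Our upper bound covers these problems. Our lower bound concerns the whole class with a given profile, and its components are quadratics of high rank.

\section{Methodology}
\begin{algorithm}[t]
\small
\caption{MDSG}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $K$, $\mu$, the profile
\STATE $x,z\leftarrow x_0$; for every group set $\tilde x_G\leftarrow x_0$, $\lambda_G\leftarrow w_G$, and evaluate its stored gradients;
\FOR{$k\leftarrow1$ \TO $K$}
\STATE $x\leftarrow(1-\alpha)x+\alpha z$; \ $\lambda_G\leftarrow(1-\alpha)\lambda_G$ for all $G$; \label{ln:couple}
\STATE draw one event: block $l$ with probability $\alpha R_l$, or group $G$ with probability $\alpha r_G$; \label{ln:draw}
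\IF{the event is a block $l$}
\STATE put each $i$ with $l\in S_i$ into a mini batch $I$, independently with probability $r_{il}/R_l$;
\STATE $\hat g\leftarrow\sum_{i:\,l\in S_i}\tilde g_{il}+\sum_{i\in I}\frac{R_l}{r_{il}}\big(\nabla_lf_i(\pi_i(x))-\tilde g_{il}\big)$;
\STATE $h\leftarrow\prox_{\eta_l\Psi_l}([z]_l-\eta_l\hat g)-[z]_l$; \ $[z]_l\leftarrow[z]_l+h$; \ $[x]_l\leftarrow[x]_l+h/R_l$;
\ELSE
\STATE refresh the group that was drawn, by (\ref{eq:refresh});
\ENDIF
\STATE refresh, one at a time, all groups with $(1-\alpha)\lambda_G<w_G/2$; \label{ln:force}
\ENDFOR
\RETURN $x$
\end{algorithmic}
\end{algorithm}
The method is Algorithm \ref{alg}. We now define its ingredients.

\medskip\noindent{\bf Input:} The frequencies of block $l$ and of the pair $(i,l)$, $l\in S_i$, are
\[
R_l=2+6\sqrt{\Lambda_l/\nu},\qquad r_{il}=2+6\rho_{il}/\sqrt\nu\le R_l .
\]
Call the pair \emph{exact} if $\rho_{il}=\sqrt{\Lambda_l}$. The other blocks of $S_i$ are divided into a family $\GM_i$ of \emph{groups}. Those with $\rho_{il}=\sqrt{L_i}$, if any, form one group, with $M_G=L_i$ and $w_G=1/4$. Each remaining block $l$ is a group by itself, with $M_G=L_{il}$ and $w_G=\rho_{il}/(4C_i)$. Groups of different samples are regarded as distinct. Let $r_G$ be the common value of $r_{il}$ on $G$. In both cases $f_i$ is $M_G$-smooth on $G$ and $M_G/w_G=4\rho_{il}^2$, so
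\begin{equation}\label{eq:param}
\sum_{G\in\GM_i}w_G\le\frac12,\qquad \nu r_G^2w_G\ge8M_G .
\end{equation}
Set $\alpha=1/(\sum_lR_l+\sum_Gr_G)\le1/2$ and $\eta_l=1/(\nu(R_l-1))$.

\medskip\noindent{\bf Main Body:} Each group $G\in\GM_i$ keeps a snapshot $\tilde x_G$, a weight $\lambda_G\le w_G$, and the stored gradients $\tilde g_{il}=\nabla_lf_i(\tilde x_G)$, $l\in G$. For exact pairs $\tilde g_{il}=0$. Sample $i$ is queried at
\[
\pi_i(x)=\frac1{\theta_i}\Big(x-\sum_{G\in\GM_i}\lambda_G\tilde x_G\Big),\qquad\theta_i=1-\sum_{G\in\GM_i}\lambda_G\ge\frac12,
\]
always computed from the current snapshots and weights. Thus $x$ is a convex combination of $\pi_i(x)$ and the snapshots of sample $i$.

\medskip\noindent{\bf Momenta:} To \emph{refresh} $G\in\GM_i$, set
\begin{equation}\label{eq:refresh}
\tilde x_G\leftarrow\frac{\theta_i\pi_i(x)+\lambda_G\tilde x_G}{\theta_i+\lambda_G},\qquad\text{then}\quad\lambda_G\leftarrow w_G,
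\end{equation}
and recompute the $|G|$ stored gradients. This leaves $x$ and $\theta_i+\lambda_G$ unchanged, and afterwards $\pi_i(x)=\tilde x_G$. It is a negative momentum that acts on one sample only, so a slow snapshot does not hold back the other samples.

\section{Convergence Analysis}
\subsection{Strongly Convex Case}
\begin{theorem}\label{thm:upper}
For every profile and $0<\epsilon\le\epsilon_0$, Algorithm \ref{alg} with $K=\lceil\alpha^{-1}\ln(2\epsilon_0/\epsilon)\rceil$ has expected error at most $\epsilon$ and expected cost at most
\[
N+\Big(8N+\frac{24\,\CM}{\sqrt{n\mu}}\Big)\ln\frac{4\epsilon_0}\epsilon .
\]
\end{theorem}

\subsection{Proof for Strongly Convex Case}
Put $u_l=(R_l[x]_l-[z]_l)/(R_l-1)$ and define
\begin{gather*}
\hat f_i=\theta_if_i(\pi_i(x))+\sum_{G\in\GM_i}\lambda_Gf_i(\tilde x_G),\qquad
\hat\Psi_l=\frac1{R_l}\Psi_l([z]_l)+\Big(1-\frac1{R_l}\Big)\Psi_l(u_l),\\
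\Phi=\sum_i\hat f_i+\sum_l\hat\Psi_l-H(x_*)+\frac\nu2\|z-x_*\|^2 .
\end{gather*}
By convexity $\Phi\ge H(x)-H(x_*)$. We follow $\Phi$ through one iteration. Just after line \ref{ln:couple}, let $y_i=\pi_i(x)$ and $g=\sum_i\nabla f_i(y_i)$, let $\zeta_G=\nabla_Gf_i(y_i)-\nabla_Gf_i(\tilde x_G)$ for $G\in\GM_i$, and let
\[
\Delta_l=\langle[g]_l,[z-x_*]_l\rangle+\Psi_l([z]_l)-\Psi_l([x_*]_l)+\frac\nu2\|[z-x_*]_l\|^2 .
\]

\begin{lemma}\label{lem:couple}
Line \ref{ln:couple} replaces $\Phi$ by at most $(1-\alpha)\Phi+\alpha\sum_l\Delta_l$.
\end{lemma}
\begin{proof}
Let $x_i$ be the value of $\pi_i(x)$ before the line, and mark new values by a prime. Then $\theta_i'=(1-\alpha)\theta_i+\alpha$ and $\theta_i'y_i=(1-\alpha)\theta_ix_i+\alpha z$. Convexity at $y_i$ gives
\[
(1-\alpha)\theta_if_i(x_i)+\alpha f_i(x_*)\ge\theta_i'f_i(y_i)+\alpha\langle\nabla f_i(y_i),x_*-z\rangle .
\]
Hence $\hat f_i'\le(1-\alpha)\hat f_i+\alpha f_i(x_*)+\alpha\langle\nabla f_i(y_i),z-x_*\rangle$. Also $u_l'=(1-\alpha)u_l+\alpha[z]_l$, so $\hat\Psi_l'\le(1-\alpha)\hat\Psi_l+\alpha\Psi_l([z]_l)$. Sum over $i$ and $l$.
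\end{proof}

\begin{lemma}\label{lem:block}
Let $\chi_l$ be the change of $\Phi$ in a step on block $l$. Then
\[
\sum_lR_l\,\EE_I\chi_l\le-\sum_l\Delta_l+\sum_G\frac{\|\zeta_G\|^2}{\nu r_G}.
\]
\end{lemma}
\begin{proof}
Within this proof $z$, $x_*$ and $g$ stand for their $l$-th blocks. The step fixes $u_l$ and moves $\pi_i(x)$ by $h/(\theta_iR_l)$ on block $l$. Block smoothness and $\theta_i\ge1/2$ give
\[
R_l\chi_l\le\langle g,h\rangle+\frac{\Lambda_l}{R_l}\|h\|^2+\Psi_l(z+h)-\Psi_l(z)+\frac{\nu R_l}2\big(\|z+h-x_*\|^2-\|z-x_*\|^2\big).
\]
The point $z+h$ minimizes the $\nu R_l$-strongly convex function $\langle\hat g,\cdot\rangle+\Psi_l+\frac1{2\eta_l}\|\cdot-z\|^2$. Therefore
\[
\langle\hat g,z+h-x_*\rangle+\Psi_l(z+h)+\frac{\|h\|^2}{2\eta_l}+\frac{\nu R_l}2\|z+h-x_*\|^2\le\Psi_l(x_*)+\frac{\|z-x_*\|^2}{2\eta_l}.
\]
Since $\nu R_l(R_l-2)\ge4\Lambda_l$, we have $\frac1{2\eta_l}-\frac{\Lambda_l}{R_l}\ge\frac{\nu R_l}4$. Combining the two displays,
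\[
R_l\chi_l\le-\Delta_l+\langle g-\hat g,z-x_*\rangle+\langle g-\hat g,h\rangle-\frac{\nu R_l}4\|h\|^2
\le-\Delta_l+\langle g-\hat g,z-x_*\rangle+\frac{\|g-\hat g\|^2}{\nu R_l}.
\]
The estimator $\hat g$ is unbiased. By independence its variance is at most $\sum_i\frac{R_l}{r_{il}}\|\nabla_lf_i(y_i)-\tilde g_{il}\|^2$, where exact pairs are omitted because they are always sampled. Take expectations and sum over $l$.
\end{proof}

\begin{lemma}\label{lem:refresh}
A refresh of $G\in\GM_i$ lowers $\Phi$ by at least $\frac{\lambda_G}{4M_G}\|\nabla_Gf_i(\pi_i(x))-\nabla_Gf_i(\tilde x_G)\|^2$, evaluated before the refresh.
\end{lemma}
\begin{proof}
Let $\bar x$ be the new snapshot. The decrease equals $\theta_if_i(\pi_i(x))+\lambda_Gf_i(\tilde x_G)-(\theta_i+\lambda_G)f_i(\bar x)$. Apply (\ref{eq:coco}) twice with $y=\bar x$. The linear terms cancel, so the decrease is at least
\[
\frac1{2M_G}\Big(\theta_i\|\nabla_Gf_i(\pi_i(x))-\nabla_Gf_i(\bar x)\|^2+\lambda_G\|\nabla_Gf_i(\tilde x_G)-\nabla_Gf_i(\bar x)\|^2\Big).
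\]
Now use $\theta_i\ge\lambda_G$ and $\|a\|^2+\|b\|^2\ge\frac12\|a-b\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Line \ref{ln:force} ensures that $\lambda_G\ge w_G/2$ at line \ref{ln:draw}. By Lemma \ref{lem:refresh} it never raises $\Phi$. By the three lemmas, the expected value of $\Phi$ after an iteration is at most
\[
(1-\alpha)\Phi+\alpha\sum_G\Big(\frac1{\nu r_G}-\frac{r_Gw_G}{8M_G}\Big)\|\zeta_G\|^2\le(1-\alpha)\Phi,
\]
where we used (\ref{eq:param}). Initially $\Phi=H(x_0)-H(x_*)+\frac\nu2\|x_0-x_*\|^2\le2n\epsilon_0$. This proves the error bound.

In each iteration the pair $(i,l)$ is evaluated in a block step with probability $\alpha r_{il}$, and in a drawn refresh with probability at most $\alpha r_{il}$. Suppose line \ref{ln:force} refreshes a group $j$ iterations after its previous refresh or initialization. Then $(1-\alpha)^{j+1}<1/2$, so $(j+1)\alpha>1/2$. Since $\alpha\le1/4$ whenever a group exists, $j>1/(4\alpha)$. This therefore happens at most $4\alpha K\le2\alpha Kr_{il}$ times. The pair is evaluated at most $1+4\alpha Kr_{il}$ times in expectation. Finally, $\sum_{i,l}r_{il}=2N+6\CM/\sqrt\nu$ and $\alpha K\le\ln(4\epsilon_0/\epsilon)$.
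\end{proof}

\subsection{General Convex Case}
As in \cite{adsg}, the AdaptReg reduction of \citet{adaptreg} removes strong convexity.
\begin{corollary}\label{cor:convex}
If $P$ is only convex and $\|x_0-x_*\|\le D$, expected error $\epsilon\le\epsilon_0/2$ is reached at expected cost $\OM\big(N\log(\epsilon_0/\epsilon)+\CM D/\sqrt{n\epsilon}\big)$.
\end{corollary}
\begin{proof}
Let $\mu_t=2^{-t}\epsilon_0/D^2$ and $F_t=F^P+\frac{\mu_t}2\|\cdot-x_0\|^2$. Stage $t\ge0$ starts from the previous output and uses Theorem \ref{thm:upper} to divide the expected error for $F_t$ by four. We have $F^P\le F_{t+1}\le F_t$ and $\min F_t\le\min F^P+\mu_tD^2/2$. So if stage $t$ starts with expected error at most $2\mu_tD^2$, it ends with expected error at most $\mu_tD^2$ for both $F_{t+1}$ and $F^P$. By induction this holds for all $t$. Stop when $\mu_tD^2\le\epsilon$ and add up the costs.
\end{proof}

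\section{Lower Bound}
\subsection{Main Result}
\begin{theorem}\label{thm:lower}
Suppose the profile has an intercept and $\CM\ge96N\sqrt{n\mu}$. For all $T,\epsilon_0>0$ there are a dimension and a distribution on quadratic problems with this profile, with $P=\frac\mu2\|\cdot\|^2$, $x_0=0$ and initial error $\epsilon_0$, on which every randomized algorithm of expected cost at most $T$ has expected error at least
\[
\frac{\epsilon_0}{50}\exp\Big(-\frac{480\,T\sqrt{n\mu}}{\CM}\Big).
\]
Hence, for $\epsilon\le\epsilon_0/100$, the optimal worst-case expected cost over all dimensions is $\Theta\big(\CM(n\mu)^{-1/2}\log(\epsilon_0/\epsilon)\big)$, with absolute constants.
\end{theorem}

\subsection{Proof of the Lower Bound}
We build a quadratic from a random walk that descends a tree and may be killed at each node. The error of an algorithm is bounded below by the probability that the walk leaves the part of the tree the algorithm has explored. Following a branch requires one particular partial gradient, and the walk chooses its branches at random.

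The first lemma reduces algorithms to fixed sequences of calls. Consider $f_j(x)=\frac12x^\top A_jx-b_j^\top x$ and $H=\sum_jf_j+\frac\nu2\|x\|^2$, with $x_*\ne0$. For sets of pairs $Q_1,\dots,Q_t$, define the \emph{discovered} coordinates as follows. Let $Z_0=\emptyset$. To obtain $Z_s$ from $Z_{s-1}$, add, for each $(j,l)\in Q_s$, every coordinate $v$ of block $l$ such that $(b_j)_v\ne0$ or $(A_j)_{vv'}\ne0$ for some $v'\in Z_{s-1}$. Put
\[
\err(Q_1,\dots,Q_t)=\min_{\mathrm{supp}(x)\subseteq Z_t}\frac{H(x)-H(x_*)}{H(0)-H(x_*)} .
\]

\begin{lemma}\label{lem:rotate}
Suppose $\err\ge\beta$ for all sequences of total cost at most $2T$. Then there is a distribution on quadratic problems with the same profile and $\mu$, and with initial error $\epsilon_0$, on which every algorithm of expected cost at most $T$ has expected error at least $\beta\epsilon_0/4$. This remains true if sequences and algorithms may only use sets $Q$ from a given family.
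\end{lemma}
\begin{proof}
Scale the $b_j$ so that the initial error is $\epsilon_0$, and add unused coordinates so that the blocks have equal size. Let $d_0$ be the dimension and take an integer $m\ge4d_0(2T+1)$. For $X\in\RR^{d_0\times m}$, whose blocks are sets of rows, let
\[
\bar f_j(X)=\tfrac12\mathrm{tr}(X^\top A_jX)-b_j^\top Xe_1 .
\]
With the Frobenius norm, this problem has the same profile and initial error, and its minimizer is $x_*e_1^\top$. The algorithm receives $x\mapsto\bar f_j(Ux)$, where $U$ acts on the blocks by independent uniformly random orthogonal maps $U_l$. Stop the algorithm before any call that would take its cost above $2T$. By Markov's inequality it finishes unstopped with probability at least $1/2$. Regard its output as one more query point.

We generate $U$ during the run, using independent standard Gaussian matrices $\Gamma_t\in\RR^{d_0\times m}$ for $1\le t\le2T+1$. At each moment $U_l^\top$ has been determined on a subspace $V_l$, initially zero. Given the past, $U_l$ is a uniformly random isometry from $(U_l^\top V_l)^\perp$ onto $V_l^\perp$. When the $t$-th point $x_t$ is presented, the part of $[x_t]_l$ orthogonal to $U_l^\top V_l$, if nonzero, must therefore go to a uniform direction in $V_l^\perp$. We take the direction of the projection of $[\Gamma_t]_l$ on $V_l^\perp$, and add it to $V_l$. Doing this for all $l$ determines $X_t=Ux_t$, the requested values, and the requested matrices $\nabla_l\bar f_j(X_t)$. We add these matrices to $V_l$, extending $U_l^\top$ with independent randomness, and answer the call. This produces the correct distribution. Moreover, $[X_t]_l$ is a linear combination of $[\Gamma_1]_l,\dots,[\Gamma_t]_l$ and the matrices $\nabla_l\bar f_j(X_s)$ with $s<t$ and $(j,l)\in Q_s$.

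Let $q$ be the projection of $e_1$ onto the orthogonal complement of all rows of all the $\Gamma_t$. By rotation invariance, $\EE(1-\|q\|^2)\le d_0(2T+1)/m\le1/4$. We have $\Gamma_tq=0$ and $\nabla\bar f_j(X)q=A_jXq-\|q\|^2b_j$. By induction, $X_tq$ is supported on $Z_{t-1}$.

Let $A=\sum_jA_j+\nu I$, let $\hat X$ be the image of the output, and put $E=\hat X-x_*e_1^\top$. If $q\neq0$, then
\[
\mathrm{tr}(E^\top AE)\ge\frac{(Eq)^\top A(Eq)}{\|q\|^2}=\|q\|^2(\hat x-x_*)^\top A(\hat x-x_*),\qquad\hat x=\frac{\hat Xq}{\|q\|^2}.
\]
Since $\hat x$ is supported on discovered coordinates, an unstopped run has error at least $\|q\|^2\beta\epsilon_0$. The expected error is at least $(\frac12-\frac14)\beta\epsilon_0$.
\end{proof}

The second lemma turns a walk into a quadratic. A \emph{network} is a finite directed acyclic bipartite graph whose nodes are \emph{coordinates} $v$ and \emph{factors} $e$. A walk starts at coordinate $v$ with probability $s_v$. On visiting a node $a$ it is killed with probability $\delta_a>0$, where $\delta_a=1$ at sinks. Otherwise it moves to a random out-neighbor. Let $\phi_a>0$ be the probability of visiting $a$, let $\phi_{ab}$ be that of using the arc $a\to b$, and let $k_a=\delta_a\phi_a$ be that of being killed at $a$. With $u_v=x_v\sqrt{\nu/k_v}$, define vectors $c_e$ and a quadratic by
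\begin{equation}\label{eq:net}
\langle c_e,x\rangle=\frac1{\sqrt{k_e}}\Big(\sum_{v\to e}\phi_{ve}u_v-\sum_{e\to v}\phi_{ev}u_v\Big),\qquad
H(x)=\frac12\sum_e\langle c_e,x\rangle^2-\sum_vs_vu_v+\frac\nu2\|x\|^2 .
\end{equation}
If the arc $a\to b$ joins $e$ and $v$, in either order, then
\begin{equation}\label{eq:entry}
(c_e)_v^2=\frac{\nu}{\delta_a\delta_b}\cdot\frac{\phi_{ab}}{\phi_a}\cdot\frac{\phi_{ab}}{\phi_b}.
\end{equation}

\begin{lemma}\label{lem:walk}
Let $Y$ be a set of nodes that contains the out-neighbors of all its nodes and the in-neighbors of all its factors. If $x$ vanishes on the coordinates in $Y$, then
\[
\frac{H(x)-H(x_*)}{H(0)-H(x_*)}\ge\Pr[\text{the walk visits }Y].
\]
\end{lemma}
\begin{proof}
At $u\equiv1$, conservation of probability at $e$ gives $\langle c_e,x\rangle=\sqrt{k_e}$. At this point $\partial H/\partial u_v=\sum_e\phi_{ve}-\sum_e\phi_{ev}-s_v+k_v$, which is zero by conservation at $v$. So $u\equiv1$ is the minimizer, and
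\[
H(x)-H(x_*)=\frac12\sum_e\langle c_e,x-x_*\rangle^2+\frac12\sum_vk_v(u_v-1)^2 .
\]
At $x=0$ this equals $\frac12\sum_ak_a=\frac12$. For the given $x$, each $a\in Y$ contributes $k_a/2$. A walk that visits $Y$ is killed in $Y$, so $\sum_{a\in Y}k_a$ is the probability of a visit.
\end{proof}

The third lemma limits how long a fixed schedule can follow a random word. It is a version of the square-root rule for broadcast schedules \cite{aw} in which each request is made when the previous one is served.

\begin{lemma}\label{lem:word}
Let $\sigma_1,\dots,\sigma_{T'}$ be a fixed sequence, and let $\xi_1,\xi_2,\dots$ be independent with law $p$ on a finite set $J$. Let $\tau$ be the first $t$ for which $\xi_1\cdots\xi_t$ is not a subsequence of $\sigma$. Then $\EE\tau\le2(T'+|J|)/(\sum_l\sqrt{p_l})^2$.
\end{lemma}
\begin{proof}
Match the letters greedily at positions $0=t_0<t_1<\dots<t_{\tau-1}$. Let $m_t$ be the probability that $t$ is one of these positions, so that $M=\sum_{t=0}^{T'}m_t=\EE\tau$. For each $t$, exactly one $j<\tau$ satisfies $t_j\le t$ and $\xi_{j+1}\notin\{\sigma_{t_j+1},\dots,\sigma_t\}$. As $\xi_{j+1}$ is independent of the earlier letters,
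\[
1=\sum_lp_l\sum_{s\le t}m_s\mathbf 1\big[l\notin\{\sigma_{s+1},\dots,\sigma_t\}\big].
\]
Suppose $l$ occurs $n_l$ times in $\sigma$. Cutting just before each occurrence divides $\{0,\dots,T'\}$ into $n_l+1$ intervals. The indicator is one exactly when $s$ and $t$ lie in the same interval. Multiply by $m_t$, sum over $t$, and apply Cauchy--Schwarz twice:
\[
M\ge\sum_l\frac{p_l}2\sum_{\text{intervals }I}\Big(\sum_{t\in I}m_t\Big)^2\ge\frac{M^2}2\sum_l\frac{p_l}{n_l+1}\ge\frac{M^2(\sum_l\sqrt{p_l})^2}{2(T'+|J|)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\noindent{\bf The network.} Call $i$ \emph{good} if $C_i\ge48\sqrt\nu|S_i|$. By hypothesis, the sum $\CM'$ of the $C_i$ over good $i$ is at least $\CM/2$. The network has a separate part for each good $i$, and the walk starts in that part with probability $C_i/\CM'$.

Fix a good $i$, write $\rho_l=\rho_{il}$, and put
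\[
J=\{l\in S_i:\rho_l\ge24\sqrt\nu\},\qquad C'=\sum_{l\in J}\rho_l\ge\frac{C_i}2,\qquad\Sigma=\sum_{l\in J}\rho_l^2 .
\]
For $l\in J$ let
\[
p_l=\frac{\rho_l^2}\Sigma,\qquad\delta_l=\frac{3\sqrt\nu}{\rho_l}\le\frac18,\qquad\bar\delta=\sum_{l\in J}p_l\delta_l=\frac{3\sqrt\nu\,C'}\Sigma\le\frac18 .
\]
For each word $\omega$ over $J$ of length at most $2T$, including the empty word, create one factor $\mathrm{gate}_\omega$. For each $l\in J$ create a path through it,
\[
v^1_{\omega,l}\to\mathrm{link}\to v^2_{\omega,l}\to\mathrm{gate}_\omega\to v^3_{\omega,l}\to\mathrm{link}\to v^4_{\omega,l}\to\mathrm{fork}_{\omega l},
\]
in which the two links and the fork are new factors. The coordinates $v^2,v^3$ lie in block $l$, and $v^1,v^4$ lie in block $1$. The killing probability is $\bar\delta$ at the gate and $\delta_l$ at the other seven nodes.

The walk starts at $v^1_{\emptyset,l}$ with probability $p_l$. If it survives $\mathrm{gate}_\omega$, it moves to $v^3_{\omega,l}$ with probability $p_l$, regardless of how it arrived. If it survives $\mathrm{fork}_{\omega l}$, it moves to $v^1_{\omega l,l'}$ with probability $p_{l'}$. The forks of the last layer are sinks, with killing probability $1$.

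We distribute the terms $\frac12\langle c_e,x\rangle^2$ of (\ref{eq:net}) among the components. The gates of this part, and its linear terms, go to $f_i$. Each $f_j$ receives the fraction $L_{jl}/\Lambda_l$ of every link on a path with label $l$, and the fraction $L_{j1}/\Lambda_1$ of every fork.

\medskip\noindent{\bf The profile.} Because of the intercept, $\rho_l^2\le\Lambda_l\le\Lambda_1$. By (\ref{eq:entry}), a link and a fork with label $l$ satisfy
\[
\|c_{\rm link}\|^2\le\frac{2\nu}{\delta_l^2}\le\frac29\Lambda_l,\qquad
\|c_{\rm fork}\|^2\le\frac\nu{\delta_l^2}+\sum_{l'}\frac{\nu p_{l'}}{\delta_l\delta_{l'}}\le\frac29\Lambda_1 .
\]
Given that the walk visits a gate, it came along path $l$ with probability at most $(8/7)^3p_l\le\frac32p_l$. It leaves along path $l$ with probability at most $p_l$. Hence
\[
\|[c_{\rm gate}]_l\|^2\le\frac52\cdot\frac{\nu p_l}{\delta_l\bar\delta}=\frac{5\rho_l^3}{18C'}\le\frac59L_{il},\qquad
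\|c_{\rm gate}\|^2\le\frac5{18C'}\sum_{l\in J}\rho_l^3\le\frac5{18}L_i,
\]
using $\rho_l^3\le C_iL_{il}$ and $\rho_l^2\le L_i$.

Across the whole network the vectors of the links have disjoint supports, and so do those of the gates and forks taken together. Within each of these two families, the norm of the Hessian, or of a diagonal block of it, is the largest norm of a single term. A link with label $l$ contributes at most $\frac29L_{jl}$ to $f_j$ and touches only blocks $l$ and $1$. A fork contributes at most $\frac29L_{j1}$ and touches only block $1$. Since $L_{jl}\le L_{j1}\le L_j$, the function $f_j$ is $\frac79L_{jl}$-smooth on every block $l$ and $\frac79L_j$-smooth overall. It depends only on the blocks in $S_j$. The problem thus has the required profile.

\medskip\noindent{\bf What can be discovered.} Fix a sequence of calls of total cost at most $2T$. Let $\sigma$ list in order the blocks on which $f_i$ is queried, breaking ties within a call arbitrarily, and let $T_i$ be its length.

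Let $Y_{\omega l}$ be the set of nodes reachable from $v^3_{\omega,l}$, including that node. It carries no linear term. The only factor touching coordinates both inside and outside it is $\mathrm{gate}_\omega$, which belongs to $f_i$ and touches it only at $v^3_{\omega,l}$. So the first call that discovers a coordinate of $Y_{\omega l}$ contains $(i,l)$. If $\omega$ is nonempty, an earlier call must have discovered a neighbor of $\mathrm{gate}_\omega$, and all these neighbors lie in $Y_\omega$. By induction, nothing in $Y_{\omega l}$ is discovered unless $\omega l$ is a subsequence of $\sigma$.

Let $Y$ be the union, over all parts, of the sets $Y_{\omega l}$ for which $\omega l$ is not such a subsequence. It satisfies the condition of Lemma \ref{lem:walk} and contains no discovered coordinate.

\medskip\noindent{\bf Survival.} In part $i$, draw the route first and the killings afterwards. Let $\xi_t'$ and $\xi_t$ be the labels by which the route enters and leaves its $t$-th gate. All labels are independent with law $p$. The route enters $Y$ just after gate number $\tau\le T_i+1$, with $\tau$ as in Lemma \ref{lem:word}. Since $1-\delta\ge e^{-8\delta/7}$ for $\delta\le1/8$, the walk gets that far with probability at least
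\[
\EE\exp\Big(-\frac87\sum_{t\le\tau}\big(3\delta_{\xi_t'}+\bar\delta+4\delta_{\xi_t}\big)\Big)\ge\exp(-10\,\bar\delta\,\EE\tau),
\]
by Jensen's inequality and Wald's identity. Now $(\sum_l\sqrt{p_l})^2=C'^2/\Sigma$ and $24\sqrt\nu|J|\le C'$, so Lemma \ref{lem:word} gives
\[
\bar\delta\,\EE\tau\le\frac{6\sqrt\nu\,(T_i+|J|)}{C'}\le\frac14+\frac{12\sqrt\nu\,T_i}{C_i}.
\]
Average over the parts. Lemma \ref{lem:walk}, Jensen's inequality, $\sum_iT_i\le2T$ and $\CM'\ge\CM/2$ yield
\[
\err\ge\sum_{i\text{ good}}\frac{C_i}{\CM'}\exp\Big(-\frac52-\frac{120\sqrt\nu\,T_i}{C_i}\Big)\ge\exp\Big(-\frac52-\frac{480\sqrt\nu\,T}{\CM}\Big).
\]
Lemma \ref{lem:rotate} and $4e^{5/2}<50$ give the stated error. The matching upper bound is Theorem \ref{thm:upper}.
\end{proof}

\subsection{Other Regimes}
\begin{corollary}
Suppose the profile has an intercept.
\begin{enumerate}
\item For every $\mu>0$ and $\epsilon\le\epsilon_0/100$, expected cost $\Omega(N+\CM/\sqrt{n\mu})$ is necessary.
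\item For general convex problems with $\|x_0-x_*\|\le D$, expected cost $\Omega(\CM D/\sqrt{n\epsilon})$ is necessary whenever $\CM D/\sqrt{n\epsilon}\ge1400N$ and $\epsilon\le\epsilon_0/100$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, Theorem \ref{thm:lower} leaves only the bound $\Omega(N)$ to prove. Give each pair $(i,l)$, $l\in S_i$, its own coordinate in block $l$, and let $f_i$ be minus the sum of its coordinates. Then $\err\ge1-2T/N$. By Lemma \ref{lem:rotate}, cost $T\le N/4$ leaves error at least $\epsilon_0/8$. For the second claim, apply Theorem \ref{thm:lower} with initial error $100\epsilon$ and $\mu=200\epsilon/D^2$. Strong convexity gives $\|x_*\|\le D$.
\end{proof}

\section{Examples}
\subsection{Equal Constants}
In the setting of \cite{adsg}, $L_i=L$ and $L_{il}=L_B$ for all pairs. Solving (\ref{eq:C}) gives $C_i=B\sqrt{\min\{L,nL_B,BL_B\}}$. In the ill-conditioned regime the optimal cost is therefore
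\[
\Theta\Big(B\sqrt{n\min\{L,nL_B,BL_B\}/\mu}\,\log\frac{\epsilon_0}\epsilon\Big).
\]
The guarantee of ADSG is optimal exactly when $L=\OM(\min\{n,B\}L_B)$.

Now let the data be sparse, with $L_{il}=L_B$ on $S_i$ and $L_i=|S_i|L_B$, and let $N_l$ samples touch block $l$. Then $(C_iL_B)^{1/3}\le\sqrt{L_i}$, so the term $\sqrt{L_i}$ in (\ref{eq:C}) can be removed. Proposition \ref{prop:closed} gives
\[
C_i=\Theta\Big(\sqrt{L_B}\,\min_{J\subseteq S_i}\Big\{|J|^{3/2}+\sum_{l\in S_i\setminus J}\sqrt{N_l}\Big\}\Big).
\]
Sampling data corresponds to $J=S_i$, and sampling blocks to $J=\emptyset$. The best $J$ consists of the most frequent blocks of the sample.

\subsection{Polynomial Gain from Double Sampling}
Take $s\ge2$ and $n=s^3$. Let each sample touch block $1$ and $s-1$ blocks of its own, with $L_{il}=1$ and $L_i=s$. Shared and private blocks of this kind also occur in personalized learning \cite{hzk}. Here $N=s^4$, and $N\le\CM\le\frac32N$ by Proposition \ref{prop:closed} with $J=\{1\}$.

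A \emph{sample method} is an algorithm whose calls all have the form $Q=\{i\}\times S_i$. A \emph{block method} is one whose calls all have the form $Q=\{i:l\in S_i\}\times\{l\}$.

\begin{proposition}
If $n\mu\le1/16$ and $\epsilon\le\epsilon_0/100$, MDSG solves this class at expected cost $\OM(N(n\mu)^{-1/2}\log(\epsilon_0/\epsilon))$. Every sample method and every block method needs $\Omega(\sqrt s\,N(n\mu)^{-1/2}\log(\epsilon_0/\epsilon))$.
\end{proposition}
\begin{proof}
The first claim is Theorem \ref{thm:upper}.

For sample methods, give each $i$ a network with $\lfloor2T\rfloor+1$ layers. Layer $t$ has one coordinate in each block of $S_i$. These coordinates all point to a factor $e_t$, from which the walk moves uniformly to layer $t+1$. The last factor is a sink, and all other killing probabilities equal $\delta=2\sqrt{\nu/s}\le1/2$. The walk starts uniformly in the first layer of a uniformly chosen sample. All factors and linear terms of network $i$ go to $f_i$.

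By (\ref{eq:entry}) each squared entry is at most $1/4$. Each factor has at most two entries per block, and factors of equal parity have disjoint supports, so the profile holds. After $t_i$ calls to sample $i$, at most $t_i$ of its layers are discovered. The walk reaches the next layer with probability $(1-\delta)^{2t_i}\ge e^{-4\delta t_i}$. Since $\sum_it_i\le2T/s$, Lemma \ref{lem:walk} and Jensen's inequality give $\err\ge\exp(-16T\sqrt\nu/(\sqrt s\,N))$.

For block methods, use a single such network with one coordinate per layer, in block $1$, and with $\delta=2\sqrt{\nu/n}$. Share its terms equally among the $n$ components. Each squared entry is at most $n/4$, so each component is $1$-smooth. A call on block $1$ costs $n$ and discovers at most one layer. Hence $\err\ge\exp(-16T\sqrt\nu/n^{3/2})$, and $n^{3/2}=\sqrt s\,N$. Apply Lemma \ref{lem:rotate} in both cases.
\end{proof}

\subsection{The Price of an Intercept}
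Take $k^3$ blocks. Give each block one component that depends on it alone and is $k^2$-smooth. Add $k$ components with $L_{il}=1/k$ on every block and $L_i=k^2$. Let $n\mu=1$. To \emph{add an intercept}, insert a new block on which $f_i$ has constant $\max_lL_{il}$, leaving all other constants unchanged.

\begin{proposition}
For large $k$ and $\epsilon\le\epsilon_0/100$, the optimal cost is $\OM(k^4\log(\epsilon_0/\epsilon))$ without the intercept and $\Theta(k^5\log(\epsilon_0/\epsilon))$ with it. In both cases $\CM=\Theta(k^5)$ and $N=\Theta(k^4)$.
\end{proposition}
\begin{proof}
In both profiles (\ref{eq:C}) is solved by $\rho_{il}=k$ for all pairs, so $\CM=kN$. Theorems \ref{thm:upper} and \ref{thm:lower} settle the case with the intercept.

Without it, write $H=f+\sum_l\Xi_l$. Here $f$, the sum of the $k$ dense components, is $1$-smooth on each block. The function $\Xi_l$, the sum of $\Psi_l$ and the private component of block $l$, is $1$-strongly convex. Moving block $l$ of $x$ by $h$ changes $H$ by at most
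\[
m_l(h)=\langle\nabla_lf(x),h\rangle+\tfrac12\|h\|^2+\Xi_l([x]_l+h)-\Xi_l([x]_l).
\]
Choose $l$ uniformly and evaluate $\nabla_lf(x)$, at cost $k$. Theorem \ref{thm:upper}, for one component and one block and started at $h=0$, finds $h$ with $\EE m_l(h)\le\frac12\min m_l$ at cost $\OM(k)$. Make this move.

The choice $h=[x_*-x]_l/2$, with convexity of $f$ and strong convexity of $\Xi_l$, shows that $\sum_l\min m_l\le-\frac12(H(x)-H(x_*))$. So each step costs $\OM(k)$ and multiplies the expected error by at most $1-1/(4k^3)$.
\end{proof}

\section{Conclusion}
For every profile with an intercept, the number $\CM$ determines the partial-gradient complexity of ill-conditioned finite sums up to an absolute constant. It shows when the guarantee of ADSG is optimal and how much can be gained on sparse or heterogeneous data. Our bounds count oracle evaluations rather than arithmetic, and the hard instances have dimension exponential in the budget. The exact complexity of profiles without an intercept remains open, as does the logarithmic factor for well-conditioned problems.

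\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2017)]{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
\bibitem[Allen-Zhu and Hazan(2016)]{adaptreg} Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. NIPS, 2016.
\bibitem[Allen-Zhu et~al.(2016)]{nuacdm} Z. Allen-Zhu, Z. Qu, P. Richt\'arik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.
\bibitem[Ammar and Wong(1985)]{aw} M. H. Ammar and J. W. Wong. The design of teletext broadcast cycles. Performance Evaluation, 1985.
\bibitem[Chewi et~al.(2024)]{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. J. ACM, 2024.
\bibitem[Derezi\'nski et~al.(2026)]{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. COLT, 2026.
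\bibitem[Fercoq and Richt\'arik(2015)]{approx} O. Fercoq and P. Richt\'arik. Accelerated, parallel, and proximal coordinate descent. SIAM J. Optim., 2015.
\bibitem[Hannah et~al.(2018)]{a2bcd} R. Hannah, F. Feng, and W. Yin. A2BCD: An asynchronous accelerated block coordinate descent algorithm with optimal complexity. arXiv:1803.05578, 2018.
\bibitem[Hanzely et~al.(2023)]{hzk} F. Hanzely, B. Zhao, and M. Kolar. Personalized federated learning: A unified framework and universal optimization techniques. TMLR, 2023.
\bibitem[Jin et~al.(2022)]{jst} Y. Jin, A. Sidford, and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. arXiv:2202.04640, 2022.
\bibitem[Kone\v{c}n\'y et~al.(2014)]{s2cd} J. Kone\v{c}n\'y, Z. Qu, and P. Richt\'arik. Semi-stochastic coordinate descent. arXiv:1412.6293, 2014.
\bibitem[Kovalev et~al.(2020)]{loopless} D. Kovalev, S. Horv\'ath, and P. Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.
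\bibitem[Lan and Zhou(2018)]{lanzhou} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.
\bibitem[Li and Grigas(2026)]{ligrigas} M. Li and P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.
\bibitem[Lin et~al.(2015)]{apcg} Q. Lin, Z. Lu, and L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. SIAM J. Optim., 2015.
\bibitem[Nesterov(2004)]{nesterov} Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
\bibitem[Nesterov and Stich(2017)]{ns} Y. Nesterov and S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. SIAM J. Optim., 2017.
\bibitem[Nguyen et~al.(2026)]{multiblock} N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, and A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656, 2026.
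\bibitem[Shamir(2026)]{shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem[Shen et~al.(2023)]{adsg} Z. Shen, H. Qian, T. Mu, and C. Zhang. Accelerated doubly stochastic gradient algorithm for large-scale empirical risk minimization. arXiv:2304.11665, 2023.
\bibitem[Wang and Zhang(2022)]{wz} N. Wang and S. Zhang. A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. arXiv:2208.06524, 2022.
\bibitem[Woodworth and Srebro(2016)]{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.
\bibitem[Zhao et~al.(2014)]{mrbcd} T. Zhao, M. Yu, Y. Wang, R. Arora, and H. Liu. Accelerated mini-batch randomized block coordinate descent method. NIPS, 2014.
\end{thebibliography}
\end{document}
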